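\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OP}{O_{\mathbb{P}}}

\title{Large Dimensional Stein Variational Gradient Descent:\\ Exact Laws of Variance Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) underestimates the variance of its target in high dimension. The known formula for this \textit{variance collapse} concerns an isotropic Gaussian target and fewer particles $n$ than dimensions $d$, and it assumes that the particles converge to a nearly orthogonal configuration. Whether they do, and what happens when $n>d$, has been open. For continuous-time SVGD we prove the following. $i)$ For an isotropic Gaussian target, the Gaussian kernel and any $n\le d$, the particles approach an explicit \textit{regular simplex} from every linearly independent start. $ii)$ For $n>d$, anisotropic Gaussian targets and a class of radial kernels, a random start leads on the time scale $d$ to a \textit{soft thresholding} of the target covariance, with an explicit threshold of order $d/n$. $iii)$ At $n=2d$ there are attracting equilibria that are not nearly orthogonal.
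\end{abstract}

\section{Introduction}

Stein variational gradient descent \citep{liu2016} approximates a distribution by $n$ deterministic interacting particles and is widely used in Bayesian inference. Its finite-particle theory has developed quickly. \citet{shi2023} gave a first rate in kernel Stein discrepancy, and \citet{banerjee2025} obtained the rate $n^{-1/2}$ for time averages. Later work treats a regularized variant \citep{he2026} and propagation of chaos uniformly in time \citep{bala2026}. These results are informative when particles are plentiful. In applications, the dimension $d$ is often comparable to $n$ or larger.

In that regime the particles spread much less than the target does \citep{zhuo2018}. \citet{ba2022} quantified this \textit{variance collapse}. For the target $N(0,I_d)$, the Gaussian kernel with the median bandwidth, and $d/n$ tending to a limit larger than one, they derived the equilibrium variance per coordinate
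\begin{equation}\label{eq:ba}
\frac{1}{e-1}\cdot\frac nd .
\end{equation}
The derivation assumes that the particles have converged and that the converged particles are nearly orthogonal.

That assumption concerns the outcome of a nonlinear dynamics for which no particle energy is known, and it does not follow from the equilibrium equations. Formula \eqref{eq:ba} also says nothing about $n>d$ or about anisotropic targets. This leaves the question: \textit{how much variance does SVGD actually lose, and in which directions?} We answer it by following the dynamics from its initial condition. We prove \eqref{eq:ba} without the assumption, and we find the law that replaces it for $n>d$.

\subsection{Contributions and Related Works}

\textbf{Global convergence to a simplex} For $n\le d$ we show that the Gram matrix of the particles converges to that of a centered regular simplex (Theorem \ref{thm:simplex}). No limit in $n$ or $d$ is taken. Exact descriptions of finite-particle SVGD were available for bilinear kernels \citep{liu2018,liu2023}, for which the first two moments obey closed equations. We know of no earlier global convergence theorem of this kind for the Gaussian kernel. Simplices are familiar as minimizers of pair energies on a sphere \citep{cohn2007}, but here there is neither a sphere nor an energy. The proof uses an entropy inequality for the kernel matrix and a volume estimate.

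\textbf{Soft thresholding when particles outnumber dimensions} For $n>d$ we show that the particle covariance follows a closed matrix equation, and that this equation converges to $(\Sigma-\lambda_*I)_+$ at a rate free of the dimension (Theorem \ref{thm:soft}). Here $\Sigma$ is the target covariance. We use the linearization of kernel matrices due to \citet{elkaroui2010}, which also underlies \citet{ba2022}. Its diagonal term is the implicit ridge of kernel regression \citep{liang2020}; without that term our matrix equation reduces to the bilinear-kernel flow of \citet{liu2023}. The main difficulty is that SVGD particles are dependent. We linearize only along an auxiliary rotation invariant system, and transfer the result by a stability estimate in feature space.

\textbf{Structure of equilibria} For targets with distinct eigenvalues, every stable equilibrium occupies only leading principal directions (Proposition \ref{prop:pca}). At $n=2d$ the cross-polytope attracts an open set of initial conditions (Proposition \ref{prop:cross}), so near orthogonality cannot be assumed of stable equilibria when $n>d$.

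\textbf{Notations} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius (Hilbert--Schmidt) norms, and $\ip{M}{N}=\tr(M^\top N)$. The all-ones vector of $\R^n$ is $\one$, and $H=I-\one\one^\top/n$. For symmetric $M$, the matrix $M_+$ is obtained by setting its negative eigenvalues to zero. The symbol $\OP$ refers to $d\to\infty$.

\section{Preliminaries}

The target is Gaussian, and after a translation it is $N(0,\Sigma)$. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the eigenvalues of $\Sigma$, and put $A=\Sigma^{-1}$. SVGD moves $n\ge2$ particles by
\begin{equation}\label{eq:svgd}
\frac{dx_i}{dt}=\frac1n\sum_{j=1}^n\Big[-k_h(x_i,x_j)Ax_j+\nabla_{2}k_h(x_i,x_j)\Big],
\qquad k_h(x,y)=f\Big(\frac{|x-y|^2}{2h}\Big),
\end{equation}
where $\nabla_2$ acts on the second argument with $h$ held fixed.

\begin{assumption}\label{as:kernel}
$f(u)=\int e^{-\xi u}\,\nu(d\xi)$ for a probability measure $\nu$ on $(0,\infty)$ with a finite second moment. The bandwidth follows one of two rules:
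\[
\text{(F)}\ \ h \text{ is constant};\qquad\quad
\text{(M)}\ \ h=\frac1{2q_0}\operatorname{median}\{|x_i-x_j|^2:i<j\},\quad q_0>0\text{ constant}.
\]
\end{assumption}

\begin{remark}
Examples are the Gaussian kernel $f(u)=e^{-u}$ and the inverse multiquadric kernels $f(u)=(1+u)^{-\beta}$. Formula \eqref{eq:ba} corresponds to (M) with $q_0=1$. We do not treat the variant $q_0=\log n$.
\end{remark}

Let $X(t)\in\R^{n\times d}$ have rows $x_i(t)$. We study the covariance and the variance per coordinate,
\[
\widehat S(t)=\frac1nX(t)^\top HX(t),\qquad \hat v(t)=\frac1d\tr\widehat S(t).
\]

\section{Main Results}

We begin with few particles. Let $P$ be the orthogonal projection onto the eigenspace of $\sigma_1$. For an isotropic target, $P=I$.

\begin{theorem}[$n\le d$]\label{thm:simplex}
Let $f(u)=e^{-u}$. Use rule (F) with any $h>0$, or rule (M) with $q_0\le3/2$. Suppose that $Px_1(0),\dots,Px_n(0)$ are linearly independent. Then the solution of \eqref{eq:svgd} exists for all $t\ge0$, and as $t\to\infty$,
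\begin{equation}\label{eq:simplex}
XX^\top\to\theta H,\qquad X(I-P)\to0,\qquad\text{where}\quad
\theta=\begin{cases}h\log(1+n\sigma_1/h)&\text{under (F)},\\ n\sigma_1q_0/(e^{q_0}-1)&\text{under (M)}.\end{cases}
\end{equation}
In particular $\hat v(t)\to(n-1)\theta/(nd)$.
\end{theorem}

\textbf{Meaning of \eqref{eq:simplex}} In the limit all particles have the same norm, and every pair has cosine $-1/(n-1)$. If $n\le\operatorname{rank}P$, the hypothesis holds almost surely for every initialization with a density. For $\Sigma=I$ this covers all $n\le d$, and it establishes the near orthogonality assumed by \citet{ba2022}.

For $n>d$ we work in the following setting.

\begin{assumption}\label{as:large}
$n>d$ and $d\to\infty$. The initial particles are i.i.d.\ $N(m_0,\Sigma_0)$. The eigenvalues of $\Sigma$ and $\Sigma_0$ lie in $[c_0,C_0]$, and $|m_0|^2\le C_0d$. Under (F), $h=h_0d$. The function $f$ and the positive constants $c_0,C_0,h_0,q_0$ do not depend on $d$.
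\end{assumption}

\begin{definition}\label{def:lambda}
For $v\ge0$ put $(\bar h(v),q(v))=(h_0d,\,v/h_0)$ under (F), and $(\bar h(v),q(v))=(vd/q_0,\,q_0)$ under (M). Define
\[
\psi(q)=\frac{1-f(q)}{-f'(q)}-q,\qquad \ell(v)=\frac{\bar h(v)}{n}\,\psi(q(v)).
\]
Since $\psi(0)=0$ and $\psi'=(1-f)f''/f'^2>0$ on $(0,\infty)$, the function $\ell$ is increasing and $\ell(0)=0$. Hence there is a unique $\lambda_*>0$ with
\begin{equation}\label{eq:lambda}
\lambda_*=\ell\Big(\frac1d\tr(\Sigma-\lambda_*I)_+\Big).
\end{equation}
\end{definition}

\begin{theorem}[$n>d$]\label{thm:soft}
Let Assumptions \ref{as:kernel} and \ref{as:large} hold. Let $S(s)$ solve
\begin{equation}\label{eq:flow}
\frac{dS}{ds}=\gamma\,(A\Delta S+S\Delta A),\qquad \Delta=\Sigma-\ell(v)I-S,\qquad S(0)=\widehat S(0),
\end{equation}
where $v=\tr S/d$ and $\gamma=-f'(q(v))\,d/\bar h(v)$. For every sequence $T=T_d\ge1$ with $T=o(\log d)$,
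\begin{gather}
\sup_{s\le T}\|\widehat S(sd)-S(s)\|_F\le e^{\OP(T)},\label{eq:track}\\
\frac1d\big\|\widehat S(Td)-(\Sigma-\lambda_*I)_+\big\|_F^2=\OP(1/T).\label{eq:soft}
\end{gather}
\end{theorem}

\textbf{Meaning of \eqref{eq:soft}} At times $d\ll t\ll d\log d$, SVGD lowers each principal variance by the same amount $\lambda_*$, and it loses the directions whose variance is below $\lambda_*$. The statement is in normalized Frobenius norm, so it allows a vanishing fraction of exceptional directions. The threshold comes from the excess of $k_h(x,x)$ over its linearization, which gives each particle an extra pull towards the mode. No upper bound on $n$ is needed.

The next two propositions describe equilibria outside the range of Theorem \ref{thm:simplex}. Both are for the Gaussian kernel and rule (F).

\begin{proposition}\label{prop:pca}
Suppose $\sigma_1>\dots>\sigma_d$. Let $X$ be an equilibrium of \eqref{eq:svgd} whose linearization has no eigenvalue with positive real part. Then the particles span exactly the first $k$ principal directions, for some $k\le n-1$.
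\end{proposition}

\begin{proposition}\label{prop:cross}
Let $\Sigma=I$, $d\ge2$ and $n=2d$, and let $q>0$ solve $h\sinh q=d-1+e^{-q}$. The rotations of the cross-polytope $\{\pm\sqrt{qh}\,e_i\}_{i\le d}$ are equilibria, and they attract a neighborhood.
\end{proposition}

\begin{remark}\label{rem:cross}
For $h=h_0d$ the cross-polytope has $\hat v=h_0q$, where $2\sinh q=2/h_0$ in the limit. At $n=2d$, Theorem \ref{thm:soft} gives $\hat v=h_0q$ with $e^q-1+q=2/h_0$. The first value is strictly larger, because $2\sinh q<e^q-1+q$. So \eqref{eq:soft} cannot be strengthened to a statement about $t\to\infty$ from almost every start.
\end{remark}

\section{Applications to the Gaussian Kernel}

In this section $f(u)=e^{-u}$ and the bandwidth follows (M) with $q_0=1$. Then $\psi(1)=e-2$, and \eqref{eq:lambda} reads $\lambda_*=\frac{e-2}{n}\tr(\Sigma-\lambda_*I)_+$.

\textbf{The full variance curve} For $\Sigma=I$ the two theorems give the variance
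\[
\frac{n-1}{(e-1)d}\quad(n\le d,\ t\to\infty),\qquad\qquad
\frac{n}{n+(e-2)d}\quad(n>d,\ d\ll t\ll d\log d).
\]
The branches meet at $n/d=1$, with value $1/(e-1)$. The collapse disappears exactly when $n/d\to\infty$. Recovering $90\%$ of the variance takes $9(e-2)d\approx6.5\,d$ particles.

\textbf{A threshold for losing directions} The limit $(\Sigma-\lambda_*I)_+$ has full rank if and only if $\lambda_*<\sigma_d$, that is,
\begin{equation}\label{eq:threshold}
n>(e-2)\Big(\frac{\tr\Sigma}{\sigma_d}-d\Big).
\end{equation}
An ill-conditioned target can therefore lose a positive fraction of its directions even when $n$ is a large multiple of $d$.

\textbf{A correction computed from the particles} Put $\hat\lambda=(e-2)\tr\widehat S/n$ at time $Td$. By \eqref{eq:soft}, $|\hat\lambda-\lambda_*|^2=\OP(1/T)$. Under \eqref{eq:threshold} it follows that $d^{-1}\|\widehat S+\hat\lambda I-\Sigma\|_F^2=\OP(1/T)$. Thus convolving the output with $N(0,\hat\lambda I)$ restores the covariance.

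\textbf{Collapse of predictions} Consider Bayesian linear regression with Gaussian noise, prior $N(0,\sigma I)$ and design $W\in\R^{N\times d}$, where $N\le d-n$. The top eigenspace of the posterior covariance is $\ker W$. By Theorem \ref{thm:simplex}, $W(x_i-x_j)\to0$ for almost every start. The particles stay apart in parameter space, yet they report zero uncertainty in every direction informed by the data. This proves, for linear models, the degeneracy that \citet{wang2019} reported for overparametrized networks.

\section{Conclusion}

We determined the variance collapse of SVGD for Gaussian targets without assuming anything about the limiting configuration. Few particles form a regular simplex in the top eigenspace. More than $d$ particles soft-threshold the covariance.

Two cases remain open. For $\operatorname{rank}P<n\le d$, Proposition \ref{prop:pca} describes the directions of stable equilibria but not their variances. For $n>d$, we do not know the limit as $t\to\infty$ at fixed $d$, and Remark \ref{rem:cross} shows that it may differ from \eqref{eq:soft}. Discrete time and non-Gaussian targets are natural next steps.

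\appendix
\section{Proofs}

Auxiliary symbols are local to each subsection.

\subsection{Proof of Theorem \ref{thm:simplex}}

Rescaling $x$, $h$ and $t$, we may assume $\sigma_1=1$. For a configuration with bandwidth $h>0$ put
\[
K_{ij}=k_h(x_i,x_j),\quad D_i=\sum_jK_{ij},\quad a=\frac nh,\quad r=\frac1{1+h}=\frac a{n+a},\quad \Omega=K-r\operatorname{diag}(D).
\]
In the time $\tau$ given by $d\tau=\frac{1+h}{nh}\,dt$, equation \eqref{eq:svgd} becomes
\begin{equation}\label{eq:tau}
X'=-\Omega X-(1-r)KX(A-I).
\end{equation}

\subsubsection{An inequality for the kernel matrix}

\begin{lemma}\label{lem:key}
Let $G=XX^\top/h$, $q_*=\log(1+a)$, $\kappa_{ij}=(1+a)K_{ij}$ and $\omega=D\,\big((1-r)/\sum_iD_i\big)^{1/2}$. For every $X$ and $h>0$,
\begin{align}
\ip{\Omega}{H}&=\frac1{n+a}\sum_{i\ne j}(1-\kappa_{ij}),\label{eq:trace}\\
\mathcal D:=\ip{\Omega}{G-q_*H}&\ge\omega^\top G\omega+\frac2{n+a}\sum_{i\ne j}(\sqrt{\kappa_{ij}}-1)^2.\label{eq:key}
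\end{align}
\end{lemma}

\begin{proof}
We have $\ip\Omega H=n-(r+\frac{1-r}n)\sum_iD_i=n-\frac{1+a}{n+a}\sum_iD_i$, which is \eqref{eq:trace}.

\textbf{Step 1. An identity.} Both $\Omega\one$ and $\omega\omega^\top\one$ equal $(1-r)D$. Hence $\Omega^0=\Omega-\omega\omega^\top$ satisfies $\Omega^0\one=0$, and $rD_i=\frac an\sum_j\omega_i\omega_j$. With $z=\sqrt{1+a}\,\omega$ this gives
\[
(1+a)\Omega^0_{ij}=\kappa_{ij}-z_iz_j\quad(i\ne j),\qquad
(1+a)\Omega^0_{ii}=1-z_i^2+\frac an\sum_j(1-z_iz_j).
\]
The matrices $G_{ij}$ and $\log(\kappa_{ij}/z_iz_j)$ differ by a matrix of the form $u_i+u_j$, which is orthogonal to $\Omega^0$. Also $\log\kappa_{ii}=q_*$ and $\ip{\Omega^0}H=\tr\Omega^0$. Therefore
\[
\ip{\Omega^0}{G-q_*H}=\sum_{i\ne j}\Omega^0_{ij}\log\frac{\kappa_{ij}}{z_iz_j}-\sum_i\Omega^0_{ii}\log z_i^2 .
\]
Write $J(x,y)=(x-y)\log(x/y)$. Inserting the entries of $\Omega^0$, symmetrizing, and adding the contribution of $\omega\omega^\top$, we obtain
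\begin{equation}\label{eq:identity}
(1+a)\mathcal D=z^\top Gz+\sum_{i\ne j}J(\kappa_{ij},z_iz_j)+\sum_iJ(z_i^2,1)+\frac an\sum_{i,j}J(z_iz_j,1)-q_*z^\top Hz.
\end{equation}

\textbf{Step 2. The negative term.} Let $\Theta=\sum_{i,j}(\sqrt{z_iz_j}-1)^2$. Summing the identity
\[
(\sqrt{z_iz_j}-1)^2=(\sqrt{z_i}-\sqrt{z_j})^2+(z_i-1)(z_j-1)
\]
gives $\sum_{i,j}(\sqrt{z_i}-\sqrt{z_j})^2\le\Theta$. Since $K\succeq0$, we have $D_i^2\le K_{ii}\,\one^\top K\one=\sum_jD_j$, so $z_i\le\sqrt{1+a}$. By Lemma \ref{lem:elem},
\[
q_*z^\top Hz=\frac{q_*}{2n}\sum_{i,j}(z_i-z_j)^2\le\frac{2q_*\sqrt{1+a}}n\,\Theta\le\frac{2a}n\Theta .
\]

\textbf{Step 3. Collecting terms.} Apply $J(x,y)\ge4(\sqrt x-\sqrt y)^2$ in \eqref{eq:identity}. Since $\sqrt{z_iz_j}$ lies between $z_i$ and $z_j$, we also have $\sum_{i\ne j}(\sqrt{z_iz_j}-1)^2\le2(n-1)\sum_i(z_i-1)^2$. With $c_1=\frac2{n-1}+\frac{2a}n$,
\[
(1+a)\mathcal D-z^\top Gz\ge\sum_{i\ne j}\Big[4(\sqrt{\kappa_{ij}}-\sqrt{z_iz_j})^2+c_1(\sqrt{z_iz_j}-1)^2\Big]
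\ge\frac{\sum_{i\ne j}(\sqrt{\kappa_{ij}}-1)^2}{1/4+1/c_1}.
\]
The number $(1+a)/c_1$ is the harmonic mean of $\frac{n-1}2$ and $\frac n2$ with weights $\frac1{1+a}$ and $\frac a{1+a}$. It is therefore at most $\frac n2-\frac1{2(1+a)}$. Hence $(1+a)(\frac14+\frac1{c_1})\le\frac{n+a}2$, and \eqref{eq:key} follows.
\end{proof}

\subsubsection{The two bandwidth rules}

\begin{lemma}\label{lem:rules}
Under either rule of Theorem \ref{thm:simplex}, $\mathcal E:=\ip{\Omega}{XX^\top-\theta H}\ge0$. If $\mathcal E\to0$ along a bounded sequence of configurations, then $XX^\top\to\theta H$ along it.
\end{lemma}

\begin{proof}
Under (F), $\mathcal E=h\mathcal D\ge0$. If $\mathcal D\to0$, then \eqref{eq:key} gives $\kappa_{ij}\to1$, that is, $|x_i-x_j|^2\to2\theta$ for $i\ne j$. Then $\omega$ tends to a positive multiple of $\one$, and $\omega^\top G\omega\to0$ gives $X^\top\one\to0$. These two limits imply $XX^\top\to\theta H$.

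Under (M), put $a_*=e^{q_0}-1$ and $b=q_*-\theta/h=\log(1+a)-q_0a/a_*$. Then $\mathcal E=h(\mathcal D+b\ip\Omega H)$. Let $y_{ij}=\sqrt{\kappa_{ij}}-1$. By the choice of $h$, the number $\mu=\sqrt{(1+a)e^{-q_0}}-1$ is a median of $\{y_{ij}\}_{i\ne j}$. As a function of $a$, $b$ is concave and vanishes at $0$ and $a_*$, so $b\mu\le0$. Moreover
\[
b=2\log(1+\mu)-\beta(2\mu+\mu^2),\qquad \beta=\frac{q_0}{1-e^{-q_0}}\le2 .
\]
If $\mu\le0$, then $0\le b\le2|\mu|(1-|\mu|)\le\frac12$. If $\mu\ge0$, then $0\le-b\le2\mu+3\mu^2$. Put $y_0=b/(2-b)$. In the first case $|y_0|\le b$, and in the second $|y_0|\le\min\{1,|b|/2\}$. In both cases $|y_0|\le2|\mu|$ and $y_0\mu\le0$.

By Lemma \ref{lem:key},
\[
\frac{n+a}h\,\mathcal E\ge\sum_{i\ne j}\big[2y_{ij}^2-b(y_{ij}^2+2y_{ij})\big]=(2-b)\sum_{i\ne j}(y_{ij}^2-2y_0y_{ij}).
\]
Every summand on the right is at least $-y_0^2$. For at least half of the pairs, $\mu$ lies between $0$ and $y_{ij}$, and the summand is at least $\mu^2+2|y_0\mu|\ge\mu^2+y_0^2$. Hence
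\[
\mathcal E\ge\frac{n^2(n-1)}2\cdot\frac{(2-b)\mu^2}{a(n+a)}\ge0 .
\]
This lower bound is continuous in $a$ and vanishes only at $a_*$. It diverges as $a\to0$ and has a positive limit as $a\to\infty$. So $\mathcal E\to0$ forces $a\to a_*$. Then $b\to0$, $hq_*\to\theta$ and $\mathcal D\to0$, and we conclude as under (F).
\end{proof}

\subsubsection{Final proof of Theorem \ref{thm:simplex}}

Let $U'=-\Omega U$ with $U(0)=I$. By \eqref{eq:tau}, $X(\tau)P=U(\tau)X(0)P$. The matrices $\Omega$ and $K$ are uniformly bounded, so $X$, $U$ and $U^{-1}$ are bounded on bounded intervals. The particles therefore stay distinct, $h$ stays positive, and the solution exists for all $\tau$. If $s_0>0$ is the $n$-th singular value of $X(0)P$, then $\|U\|\le\|X\|_F/s_0$.

The vector $p=(U^{-1})^\top\one$ solves $p'=\Omega p$. The off-diagonal entries of $\Omega$ are positive, so $p$ stays positive. By symmetry of $\Omega$ and $x+1/x\ge2$,
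\[
\Big(\sum_i\log p_i\Big)'=\sum_{i,j}\Omega_{ij}\frac{p_j}{p_i}\ge\one^\top\Omega\one .
\]
Thus $\|U^{-1}\|\ge|p|/\sqrt n\ge(\prod_ip_i)^{1/n}\ge\exp(\frac1n\int_0^\tau\one^\top\Omega\one)$. Since $\det U=\exp(-\int_0^\tau\tr\Omega)$,
\begin{equation}\label{eq:volume}
\exp\Big(-\int_0^\tau\ip\Omega H\Big)\le\det U\cdot\|U^{-1}\|\le\|U\|^{n-1}\le(\|X\|_F/s_0)^{n-1}.
\end{equation}

Put $\mathcal K=(1-r)\ip X{KX(A-I)}$, which is nonnegative because $K\succeq0$ and $A\succeq I$. By \eqref{eq:tau}, $\frac12(\|X\|_F^2)'=-\mathcal E-\mathcal K-\theta\ip\Omega H$. Integrating and using \eqref{eq:volume},
\[
\frac12\|X(\tau)\|_F^2+\int_0^\tau(\mathcal E+\mathcal K)\le\frac12\|X(0)\|_F^2+\theta(n-1)\log\frac{\|X(\tau)\|_F}{s_0}.
\]
So $X$ is bounded, hence Lipschitz in $\tau$, and $\int_0^\infty(\mathcal E+\mathcal K)<\infty$.

Suppose $\|XX^\top-\theta H\|_F\ge\varepsilon$ at arbitrarily large times. Then this distance exceeds $\varepsilon/2$ on infinitely many disjoint intervals of a fixed length. On them $\mathcal E$ has a positive lower bound by Lemma \ref{lem:rules}, a contradiction. Hence $XX^\top\to\theta H$.

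It follows that $h$ has a positive limit, so $t\to\infty$ as $\tau\to\infty$, and that $K$ has a positive definite limit. For large $\tau$ we thus have $\mathcal K\ge c\|X(I-P)\|_F^2$ with $c>0$. An integrable Lipschitz function tends to zero, so $X(I-P)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:soft}}

Here $c,C$ denote positive constants depending only on $f,c_0,C_0,h_0,q_0$. Let $m(0)$ be the mean of the initial particles. We condition on $(S(0),m(0))$. By Lemma \ref{lem:wishart} we may assume
\begin{equation}\label{eq:good}
\|S(0)\|\le C,\qquad\log\det S(0)\ge-Cd,\qquad|m(0)|^2\le Cd .
\end{equation}
The solution of \eqref{eq:flow} is then deterministic. We write $q,\bar h,\lambda$ for $q(v),\bar h(v),\ell(v)$ along it, and $S_*=(\Sigma-\lambda_*I)_+$.

\subsubsection{The covariance equation}

\begin{lemma}\label{lem:flow}
For all $s>0$ we have $\|S\|\le C$, $\ v,q,\gamma,\bar h/d\in[c,C]$, and $d^{-1}\|S(s)-S_*\|_F^2\le C/s$.
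\end{lemma}

\begin{proof}
Use the time $d\tau=\gamma\,ds$, and a basis in which $\Sigma$ is diagonal. The matrix $S(\tau)$ is congruent to $S(0)$, hence positive definite. If $e$ is a unit eigenvector for the top eigenvalue $\mu$ of $S$, then $e^\top S'e=2\mu(1-(\lambda+\mu)e^\top Ae)$, which is negative when $\mu>\sigma_1$. So $\|S\|\le B:=\max\{\|S(0)\|,\sigma_1\}$, and the solution is global.

Define the convex function
\[
\mathcal F(S)=\frac1{2d}\|S-\Sigma\|_F^2+\int_0^{\tr S/d}\ell(u)\,du,\qquad\nabla\mathcal F=-\Delta/d .
\]
Along the flow, $\mathcal F'=-\frac2d\tr(\Delta A\Delta S)\le0$. At $S_*$ we have $\Delta\preceq0$ and $\ip\Delta{S_*}=0$. Strong convexity then gives $\mathcal F(S)-\mathcal F(S_*)\ge\frac1{2d}\|S-S_*\|_F^2$ for all $S\succeq0$. Convexity also gives $\mathcal F(S)-\mathcal F(S_*)\le\ip\Delta{S_*-S}/d$. Since $\mathcal F$ decreases,
\begin{equation}\label{eq:regret}
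\frac\tau2\|S(\tau)-S_*\|_F^2\le\int_0^\tau\ip\Delta{S_*}-\int_0^\tau\ip\Delta S .
\end{equation}
As $(\tr\Sigma S)'=2\ip\Delta S$, the last integral is at most $Cd$ in absolute value.

For the first integral put $I_l=2\sigma_l^{-1}\int_0^\tau\Delta_{ll}$. From $(\log\det S)'=2\tr(A\Delta)$ we get $\sum_lI_l=\log\det S(\tau)-\log\det S(0)$. From $(S^2)_{ll}\ge S_{ll}^2$ we get
\[
S_{ll}'=2\sigma_l^{-1}\big[(\sigma_l-\lambda)S_{ll}-(S^2)_{ll}\big]\le2\sigma_l^{-1}\Delta_{ll}S_{ll}.
\]
So $J_l:=I_l-\log(S_{ll}(\tau)/S_{ll}(0))\ge0$, and $\max\{I_l,0\}\le J_l+\log(B/S_{ll}(0))$. Summing and using Hadamard's inequality $\det S(\tau)\le\prod_lS_{ll}(\tau)$,
\[
\sum_l\max\{I_l,0\}\le d\log B-\log\det S(0)\le Cd .
\]
The matrix $S_*$ is diagonal with entries in $[0,C_0]$, so $\int_0^\tau\ip\Delta{S_*}\le Cd$. By \eqref{eq:regret}, $d^{-1}\|S(\tau)-S_*\|_F^2\le C/\tau$.

It remains to bound $v$ from below. Since $n>d$, we have $\ell(u)\le Cu$ for $u\le B$. So $v_*=\tr S_*/d$ satisfies $v_*\ge c_0-Cv_*$, which gives $v_*\ge c$. As $|v-v_*|^2\le C/\tau$, we get $v\ge c$ for $\tau\ge C$. For smaller $\tau$, use $|v'|\le Cv$ and $v(0)\ge(\det S(0))^{1/d}\ge c$. The bounds on $q$, $\bar h/d$ and $\gamma$ follow, and in particular $\tau\ge cs$.
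\end{proof}

\subsubsection{An auxiliary particle system}

From now on a prime on a function of time means $d/ds$, where $t=sd$. Let $K_X$ be the kernel matrix of $X$ at bandwidth $h$, and $g(x)=-f'(|x|^2/2)\,x$. Then \eqref{eq:svgd} reads
\[
X'=F(X,h):=-\frac dnK_XXA+R(X,h),\qquad R(X,h)_i=\frac d{n\sqrt h}\sum_jg\Big(\frac{x_i-x_j}{\sqrt h}\Big).
\]
By Assumption \ref{as:kernel}, $f,f',f''$ are bounded, and $g$ is bounded and Lipschitz with constants independent of $d$.

Define $Y=Z+\one m^\top$ by
\[
Z'=\gamma Z\Delta A,\quad Z(0)=HX(0),\qquad m'=-d\,f(q)Am .
\]
Then $Y(0)=X(0)$ and $Z^\top\one=0$. Also $Z^\top Z=nS$, since both sides solve the same linear equation. We have $|m(s)|\le C\sqrt d\,e^{-cds}$, so $\varpi=1+\sqrt d\,|m|$ satisfies
\begin{equation}\label{eq:varpi}
\int_0^T\varpi\le CT,\qquad\|Y\|^2\le Cn\varpi,\qquad\|Y\|_F^2\le Cnd .
\end{equation}

Let $K_Y$ be the kernel matrix of $Y$ at bandwidth $\bar h$. Put $G=ZZ^\top/\bar h$ and $\epsilon_i=G_{ii}-q$, so that
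\[
\delta_{ij}:=\frac{|y_i-y_j|^2}{2\bar h}=q+\frac{\epsilon_i+\epsilon_j}2-G_{ij}.
\]
With $\rho=1-f(q)+qf'(q)$, define the matrix $N$ by
\begin{equation}\label{eq:linear}
K_Y=f(q)\one\one^\top+\frac{f'(q)}2(\epsilon\one^\top+\one\epsilon^\top)-f'(q)G+\rho I+N .
\end{equation}
Then $N_{ii}=0$, and $|N_{ij}|\le C(\delta_{ij}-q)^2$ for $i\ne j$ by Taylor's theorem. Finally put
\[
\Xi^2=\frac1{n^2}\sum_{i\ne j}(\delta_{ij}-q)^2,\qquad\zeta=1+\frac dn\|N\|_F+\frac dn|\epsilon|^2+d\,\Xi^2 .
\]

\begin{lemma}\label{lem:zeta}
$\mathbb E\zeta(s)\le C$ for every $s$, and $\sup_{s\le T}\Xi(s)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $Q$ be orthogonal with $Q\one=\one$. Replacing $X(0)$ by $QX(0)$ preserves its law, fixes $(S(0),m(0))$, and replaces $Z(s)$ by $QZ(s)$. So for a unit vector $e\perp\one$, the variable $e^\top Ge$ has the law of $\vartheta^\top G\vartheta$, where $\vartheta$ is independent of $G$ and uniform on the unit sphere of $\one^\perp$. We have $G\one=0$, $\tr G=nq$ and $\|G\|_F\le Cn/\sqrt d$. Lemma \ref{lem:sphere} gives $\|e^\top Ge-q\|_{L^4}\le C/\sqrt d$. By polarization, $\|G_{ij}-qH_{ij}\|_{L^4}\le C/\sqrt d$ for all $i,j$. Hence $\epsilon_i$ and $\delta_{ij}-q$, $i\ne j$, have $L^4$ norm at most $C/\sqrt d$, and $\mathbb E\zeta\le C$.

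Next, $|(y_i-y_j)'|\le C|y_i-y_j|$, $|\bar h'|\le C\bar h$ and $|q'|\le C$. So $|\Xi'|\le C(1+\Xi)$ almost everywhere. If $\Xi$ reaches a level $\varepsilon>0$ on $[0,T]$, then $\int_0^T\Xi^2$ exceeds a positive constant depending on $\varepsilon$. But $\mathbb E\int_0^T\Xi^2\le CT/d\to0$.
\end{proof}

\begin{lemma}\label{lem:residual}
$F(Y,\bar h)-Y'=-\one p^\top A+\mathcal R$, where $|p|\le C\sqrt{\zeta d}$ and $\|\mathcal R\|_F\le C\zeta\varpi\sqrt n$.
\end{lemma}

\begin{proof}
We have $GZ=nZS/\bar h$ and $\rho d/n=\gamma\lambda$. So \eqref{eq:linear} gives
\[
\frac dnK_YZ=\gamma Z(S+\lambda I)+\one p^\top+\frac dnNZ,\qquad p=\frac{d\,f'(q)}{2n}Z^\top\epsilon .
\]
The bound on $p$ follows from $\|Z\|\le C\sqrt n$. Since $I-(S+\lambda I)A=\Delta A$, the decomposition holds with
\[
\mathcal R=-\frac dnNZA-\frac dn\big(K_Y\one-nf(q)\one\big)m^\top A+\big(R(Y,\bar h)-\gamma Z\big).
\]
The first term has norm at most $C\zeta\sqrt n$. For the second, $|K_Y\one-nf(q)\one|^2\le Cn+Cn^3\Xi^2\le C\zeta n^3/d$, so its norm is at most $C\varpi\sqrt{\zeta n}$. Row $i$ of the third term is
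\[
\frac d{n\bar h}\sum_{j\ne i}\big(f'(q)-f'(\delta_{ij})\big)(y_i-y_j).
\]
Since $f'$ is bounded and Lipschitz and $q\le C$, we have $|f'(q)-f'(\delta)|\sqrt\delta\le C|\delta-q|$ for all $\delta\ge0$. So the third term has squared norm at most $Cnd\,\Xi^2\le Cn\zeta$.
\end{proof}

\subsubsection{Stability in feature space}

The driving term has a mode with rate of order $d$, so an ordinary Lipschitz bound is too weak. We use its sign instead. Put $E=X-Y$ and $u=\|E\|_F/\sqrt n$.

\begin{lemma}\label{lem:stable}
$|\sqrt h-\sqrt{\bar h}|\le C(u+\sqrt d\,\Xi)$. As long as $h\ge\bar h/4$, we have $(u^2)'\le C\zeta\varpi(1+u^2)$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Bandwidth.} Under (F), $h=\bar h$. Under (M), $\sqrt{2q_0h}$ is a median of the distances $|x_i-x_j|$. A median of a list differs from any number by at most twice the mean absolute deviation of the list from that number. The first claim now follows from
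\[
\big||x_i-x_j|-\sqrt{2q_0\bar h}\big|\le|x_i-y_i|+|x_j-y_j|+C\sqrt d\,|\delta_{ij}-q_0| .
\]
Put $w=u+\sqrt\zeta$ and suppose $h\ge\bar h/4$. Then $|h^{-1/2}-\bar h^{-1/2}|\le Cw/d$, and by \eqref{eq:varpi},
\begin{equation}\label{eq:scaled}
\|X/\sqrt h-Y/\sqrt{\bar h}\|_F\le Cw\sqrt{n/d}.
\end{equation}
Since $g$ is bounded and Lipschitz, these bounds give $\|R(X,h)-R(Y,\bar h)\|_F\le Cw\sqrt n$.

\textbf{Step 2. Driving term.} Let $\varphi:\R^d\to\mathcal H$ be a feature map of the positive definite kernel $k_1$. Then $\|\varphi(x)\|=1$ and $\|\varphi(x)-\varphi(y)\|^2=2-2f(|x-y|^2/2)\le C|x-y|^2$. Let $\Phi_X,\Phi_Y:\mathcal H\to\R^n$ have rows $\varphi(x_i/\sqrt h)$ and $\varphi(y_i/\sqrt{\bar h})$. By \eqref{eq:scaled}, $\|\Phi_X-\Phi_Y\|_F\le Cw\sqrt{n/d}$. We have
\[
K_XX-K_YY=\Phi_X\Phi_X^*E+\Phi_X(\Phi_X-\Phi_Y)^*Y+(\Phi_X-\Phi_Y)\Phi_Y^*Y .
\]
By \eqref{eq:linear}, $Z^\top K_YZ=Z^\top(-f'(q)G+\rho I+N)Z$, which has operator norm at most $C\zeta n^2/d$. Hence
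\[
\|\Phi_Y^*Y\|\le\|Z^\top K_YZ\|^{1/2}+n|m|\le C\varpi\sqrt\zeta\;n/\sqrt d .
\]
Put $\chi=\sqrt{d/n}\,\|\Phi_X^*E\|_F$. Bounding the three terms in order, with $cI\preceq A\preceq CI$ and \eqref{eq:varpi},
\[
-\frac dn\ip E{(K_XX-K_YY)A}\le-c\chi^2+C\chi w\sqrt{n\varpi}+Cnuw\varpi\sqrt\zeta .
\]

\textbf{Step 3. The translation in the residual.} Let $\eta=\varphi(m/\sqrt{\bar h})/f(q/2)$, so that $\|\eta\|\le C$. Then $(\Phi_Y\eta)_i=f(G_{ii}/2)/f(q/2)$ differs from $1$ by at most $C|\epsilon_i|$. Hence $|\one-\Phi_X\eta|\le Cw\sqrt{n/d}$. Writing $E^\top\one=E^\top\Phi_X\eta+E^\top(\one-\Phi_X\eta)$ and using $|p|\le C\sqrt{\zeta d}$,
\[
|\ip E{\one p^\top A}|\le C\chi\sqrt{n\zeta}+Cnuw\sqrt\zeta .
\]

\textbf{Step 4. Summation.} By Lemma \ref{lem:residual},
\[
\frac n2(u^2)'=\ip E{F(X,h)-F(Y,\bar h)}-\ip E{\one p^\top A}+\ip E{\mathcal R}.
\]
The two terms linear in $\chi$ are absorbed by $-c\chi^2$. This leaves
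\[
(u^2)'\le C\big(uw+w^2\varpi+uw\varpi\sqrt\zeta+\zeta+u\zeta\varpi\big)\le C\zeta\varpi(1+u^2).\qedhere
\]
\end{proof}

\subsubsection{Final proof of Theorem \ref{thm:soft}}

Let $T_1$ be the first time at which $h\le\bar h/4$, or $T$ if there is no such time in $[0,T]$. Up to $T_1$ the vector field has linear growth, so the solution exists. Since $u(0)=0$, Lemmas \ref{lem:zeta} and \ref{lem:stable}, \eqref{eq:varpi} and Markov's inequality give
\[
\sup_{s\le T_1}\log(1+u^2)\le C\int_0^T\zeta\varpi=\OP(T).
\]
As $T=o(\log d)$, we get $\sup_{s\le T_1}(u/\sqrt d+\Xi)\to0$ in probability. By the first part of Lemma \ref{lem:stable}, $T_1=T$ with probability tending to one. Finally $HX=Z+HE$, so
\[
\|\widehat S(sd)-S(s)\|_F\le\frac2n\|Z\|\,\|E\|_F+\frac1n\|E\|_F^2\le C(1+u^2).
\]
This proves \eqref{eq:track}. Since $Te^{\OP(T)}/d\to0$ in probability, \eqref{eq:soft} follows from Lemma \ref{lem:flow}. \qed

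\subsection{Proof of Proposition \ref{prop:pca}}

Let $K$ be the kernel matrix and $D=\operatorname{diag}(K\one)$. In the eigenbasis of $\Sigma$, column $x^l$ of $X$ obeys
\[
\frac{dx^l}{dt}=-\frac1n\Big(\frac1{\sigma_l}+\frac1h\Big)(K-r_lD)x^l,\qquad r_l=\frac{\sigma_l}{\sigma_l+h}<1 .
\]
At an equilibrium, the nonzero columns and $\one$ are eigenvectors of $D^{-1}K$ with distinct eigenvalues. They are thus linearly independent, and at most $n-1$ columns are nonzero.

Suppose $x^j=0$. A perturbation of column $j$ does not change $K$ to first order. Such perturbations therefore form an invariant subspace of the linearization, on which it acts as a negative multiple of $K-r_jD$. Stability gives $K\succeq r_jD$. Testing this on a nonzero column $x^l$ gives $r_l\ge r_j$, that is, $l<j$. \qed

\subsection{Proof of Proposition \ref{prop:cross}}

Put $r=1/(1+h)$ and $\kappa=e^{-q}$. Up to a constant change of time, the dynamics is $x_\alpha'=\sum_\beta K_{\alpha\beta}(rx_\alpha-x_\beta)$. At $x_{\pm i}=\pm\sqrt{qh}\,e_i$, the kernel equals $\kappa^2$ on antipodal pairs and $\kappa$ on all other distinct pairs. The equilibrium condition is $r(1+\kappa^2+2(d-1)\kappa)=1-\kappa^2$, which is the stated equation for $q$.

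Write a perturbation as $\delta x_{\pm i}=\pm u_i+p_i$, with coordinates $u_{ij}$ and $p_{ij}$. The kernel changes by $\delta K_{\alpha\beta}=-K_{\alpha\beta}\ip{x_\alpha-x_\beta}{\delta x_\alpha-\delta x_\beta}/h$. After division by $2\kappa$, the linearized equations are, for $i\ne j$,
\begin{align*}
u_{ij}'&=-q(u_{ij}+u_{ji}),&
u_{ii}'&=-rq\sum_{l\ne i}(u_{ii}+u_{ll})-2(1+r)q\kappa\,u_{ii},\\
p_{ij}'&=(1-\kappa)p_{ij}-\sum_lp_{lj}-q(p_{ij}-p_{jj}),&
p_{jj}'&=-\kappa p_{jj}-\sum_{l\ne j}p_{lj}-rq\sum_{l\ne j}(p_{jj}-p_{lj}).
\end{align*}
The first line vanishes on antisymmetric $u$, which are the infinitesimal rotations. It is negative definite on symmetric $u$.

In the second line fix $j$. Put $b=q-1+\kappa>0$ and $\varrho=rq(d-1)$, and let $\bar p$ be the average of $p_{ij}$ over $i\ne j$. The differences $p_{ij}-\bar p$ decay at rate $b$. The pair $(\bar p,p_{jj})$ evolves by the matrix
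\[
\begin{pmatrix}-(b+d-1)&b-\kappa\\-(d-1-\varrho)&-(\kappa+\varrho)\end{pmatrix},
\]
which has negative trace and determinant $(b+\varrho)(d-1+\kappa)>0$.

So the rotations form a compact manifold of equilibria whose normal eigenvalues all have negative real part. Such a manifold attracts a neighborhood of itself \citep{hirsch1977}. \qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:elem}
For $x,y,a>0$, we have $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ and $\log(1+a)\le a/\sqrt{1+a}$.
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to $\int_y^xu^{-1/2}\,du$ and to $\int_1^{1+a}u^{-1}\,du$.
\end{proof}

\begin{lemma}\label{lem:sphere}
If $\vartheta$ is uniform on the unit sphere of $\R^k$ and $M$ is symmetric, then $\|\vartheta^\top M\vartheta-\tr M/k\|_{L^4}\le C\|M\|_F/k$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We may assume $\tr M=0$. Write a standard Gaussian vector as $g=|g|\vartheta$, with independent factors. The variable $g^\top Mg$ is a sum of independent centered $\chi_1^2$ variables weighted by the eigenvalues of $M$, so its $L^4$ norm is at most $C\|M\|_F$. Divide by $\||g|^2\|_{L^4}\ge k$.
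\end{proof}

\begin{lemma}\label{lem:wishart}
Under Assumption \ref{as:large}, \eqref{eq:good} holds with probability tending to one.
\end{lemma}

\begin{proof}
The bound on $m(0)\sim N(m_0,\Sigma_0/n)$ is immediate. An $n\times d$ standard Gaussian matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ \citep{davidson2001}, which bounds $\|S(0)\|$. By Bartlett's decomposition \citep{muirhead1982}, $\det S(0)$ has the law of $\det\Sigma_0\prod_{j=1}^d(\chi^2_{n-j}/n)$, with independent factors. The variables $\log(\chi^2_k/k)$, $k\ge1$, have uniformly bounded mean and variance. Also $\prod_{j=1}^d\frac{n-j}n\ge d!/(d+1)^d\ge e^{-d}$. Chebyshev's inequality gives the bound on $\log\det S(0)$.
\end{proof}

\end{document}
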